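# A short proof of validity for design-based nested instrumental variable analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested instrumental variable (IV) analysis compares a weaker and a stronger encouragement to learn about switchers, the participants who comply only under the stronger one. Chen, Li, Harhay and Zhang (2025) showed that a studentized test for the average effect among switchers keeps its asymptotic level when the allocation between the two encouragements has bounded bias. We give a short proof of their theorem. The test statistic is scaled by its total second moment instead of its variance. At every level below one half, validity then follows from one pointwise inequality, Chebyshev's inequality and the classical central limit theorem. No bounding random variables, variance lower bound or bias formula for the standard error is needed. A brief addition covers level one half. The argument also proves the companion results for always-compliers and for randomized assignment, and it uses a weaker regularity condition that accommodates rare binary endpoints.

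## 1 Introduction

### 1.1 Nested IVs and biased randomization

In a design-based analysis, potential outcomes are fixed and only the assignment is random. When the assignment probabilities are unknown, a sensitivity analysis bounds their departure from uniformity and asks for a test that is valid throughout the resulting model (Rosenbaum, 2002). For matched IV studies, this approach has been developed for effect ratios by Baiocchi et al. (2010) and Fogarty et al. (2021).

Wang et al. (2024) introduced nested IVs, in which every complier under a weaker instrument also complies under a stronger one. Chen, Li, Harhay and Zhang (2025), henceforth CLHZ, developed design-based inference for this setting using strata of two matched pairs. Their main result, Theorem 5, concerns the sample average treatment effect among switchers (SW-SATE). Encouragement is randomized within each pair, but the choice of which pair receives the stronger instrument may be biased. Their Theorem 4 is the counterpart for always-compliers (ACO-SATE), and their Theorems 1 and 2 treat unbiased assignment.

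### 1.2 Existing proofs

The only proof of Theorem 5 that we know of is that of CLHZ, which adapts Fogarty (2020). It conditions on each of four within-pair assignments, constructs a stochastically larger variable, and bounds the mean of that variable by an inequality of Fogarty. It then computes a conditional variance and bounds it from below. Three further lemmas give asymptotic normality, the bias of the variance estimator, and the concentration of that estimator.

The first half of this proof can be shortened with a known idea. Fogarty (2023, Propositions 2 and 3) bounds the mean of the same type of statistic under interval restrictions on the assignment probabilities, and interprets it as a worst-case inverse probability weighted estimator. This leaves the second half in place. The scheme in Section 4.3 of that paper still requires a central limit theorem at the scale of the true variance, a variance estimator that is conservative in expectation, and a consistency argument for that estimator.

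### 1.3 A proof by second-moment scaling

We simplify the second half as well. Scale the summands so that their second moments add up to one. Their sum then has variance at most one, and their sum of squares converges to one. These two facts bound the rejection probability even if the true variance vanishes in the limit.

| Task | Earlier arguments | This article, for $\alpha<1/2$ |
|---|---|---|
| Bound the mean | Stochastic dominance (CLHZ) or worst-case weighting (Fogarty, 2023) | Worst-case weighting, in one line |
| Show that the true variance is large enough | Conditional variance calculation | Not needed |
| Find the bias of the variance estimator | Separate lemma | Not needed |
| Prove concentration of the variance estimator | Separate lemma | Chebyshev's inequality for a sum of squares |

The individual devices are not new. The bound on the mean is that of Fogarty (2023), applied here to all eight assignments of a stratum at once. Rewriting Student's statistic as a self-normalized sum is classical (Efron, 1969), and our regularity condition is of the type introduced by Noether (1949). Chen, Kiesel and Woody (2026) scale by a total sum of squares and pass to subsequences in their study of completely randomized experiments. Our contribution is to combine these devices so that the variance calculations drop out of the proof.

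Sections 2 and 3 set up the design and the estimands. Section 4 states the results, Section 5 examines their hypotheses, and Section 6 concludes. Supplemental Material A contains complete proofs, which use no result from CLHZ or from Fogarty's papers.

## 2 Study design

### 2.1 The pair-of-pairs design

There are $I\ge2$ strata. Unit $ijk$ is member $k\in\{1,2\}$ of pair $j\in\{1,2\}$ in stratum $i$, and it receives an IV level $Z_{ijk}\in\{0_a,1_a,0_b,1_b\}$. One pair receives the two levels $0_a,1_a$ of the weaker IV. The other receives the two levels $0_b,1_b$ of the stronger IV.

We encode the assignment of stratum $i$ as
$$
\boldsymbol Z_i=(A_i,\boldsymbol s_i)\in\Omega=\{0,1\}\times\{-1,+1\}^2 .
$$
Here $A_i=1$ when the first pair receives the weaker IV, and $s_{ij}=+1$ when unit $ij1$ is the encouraged member of its pair. All probabilities are conditional on the potential outcomes and the matched strata. As in CLHZ, $\boldsymbol Z_1,\dots,\boldsymbol Z_I$ are independent.

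### 2.2 The partly biased randomization scheme

Fix $\Gamma\ge1$ and put $\theta=(\Gamma-1)/(\Gamma+1)\in[0,1)$. Under the partly biased scheme $\mathcal M_\Gamma$ of CLHZ, $\boldsymbol s_i$ is uniform and independent of $A_i$, and
$$
\frac1{1+\Gamma}\le \pi_i=\Pr(A_i=1)\le\frac{\Gamma}{1+\Gamma}.
$$
Let $w_i(\omega)=8\Pr(\boldsymbol Z_i=\omega)$. This weight equals $2\pi_i$ or $2(1-\pi_i)$, so
$$
|w_i(\omega)-1|\le\theta\qquad\text{for all } i \text{ and all }\omega\in\Omega. \tag{1}
$$
Let $\mathcal P_\Gamma\supseteq\mathcal M_\Gamma$ be the set of all assignment mechanisms that are independent across strata and satisfy (1).

We write $\mathrm E_0$ and $\operatorname{Var}_0$ for moments under uniform assignment, and $\mathrm E$ and $\operatorname{Var}$ for moments under the actual mechanism. A function $f$ on $\Omega$ attached to stratum $i$ is identified with the random variable $f(\boldsymbol Z_i)$. Thus $\mathrm E f=\mathrm E_0(w_if)$.

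## 3 Notation and causal estimands

Let $d_{ijk}(\ell)$ and $r_{ijk}(\ell)$ be the potential treatment received and the potential outcome at IV level $\ell$. Their observed values are $D_{ijk}$ and $R_{ijk}$. Both estimands are effect ratios
$$
\beta=\frac{\sum_{ijk}\sum_\ell h(\ell)\,r_{ijk}(\ell)}{\sum_{ijk}\sum_\ell h(\ell)\,d_{ijk}(\ell)},
$$
where the denominator is assumed nonzero and the coefficients are as follows.

| Estimand | $h(1_a)$ | $h(0_a)$ | $h(1_b)$ | $h(0_b)$ |
|---|---|---|---|---|
| $\beta=\kappa$ | $1$ | $-1$ | $0$ | $0$ |
| $\beta=\lambda$ | $-1$ | $1$ | $1$ | $-1$ |

Under the exclusion restriction, monotonicity and nesting, $\kappa$ is the ACO-SATE and $\lambda$ is the SW-SATE (CLHZ, Section 3). These assumptions give the ratios their interpretation and are not used below.

For a hypothesized value $\beta_0$, define the adjusted outcomes $y_{ijk}(\ell)=r_{ijk}(\ell)-\beta_0d_{ijk}(\ell)$ and the stratum contrasts
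$$
\hat\tau_i=\sum_{j,k}h(Z_{ijk})\,(R_{ijk}-\beta_0D_{ijk}). \tag{2}
$$
The two choices of $h$ give the contrasts $\hat\tau_{i,\mathrm{ACO}}(\kappa_0)$ and $\hat\tau_{i,\mathrm{SW}}(\lambda_0)$ of CLHZ. Their test is based on
$$
X_i=\hat\tau_i-\theta|\hat\tau_i|,\qquad
\overline X=\frac1I\sum_{i}X_i,\qquad
S^2=\frac1{I(I-1)}\sum_{i}(X_i-\overline X)^2, \tag{3}
$$
where $X_i$ is their $D_{i,\Gamma}$. It rejects $H_0:\beta=\beta_0$ when $\overline X\ge z_{1-\alpha}S$, with $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. In particular, we count $S=0$ and $\overline X\ge0$ as a rejection.

Limits are taken along a sequence of finite populations with $I\to\infty$. Everything except $\Gamma$ and $\alpha$ may depend on $I$.

## 4 Design-based inference for ACO-SATE and SW-SATE

### 4.1 A general validity theorem

The first result does not depend on the form (2) of the contrasts.

**Theorem 1** (Validity for negligible contrasts). *Let $\hat\tau_1,\dots,\hat\tau_I$ be real functions on $\Omega$, not all identically zero, and let $M=\max_{i,\omega}|\hat\tau_i(\omega)|$. Suppose that*
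$$
\sum_i\mathrm E_0\hat\tau_i=0
\qquad\text{and}\qquad
\frac{M^2}{\sum_i\mathrm E_0\hat\tau_i^2}\to0. \tag{4}
$$
*Define $\overline X$ and $S$ by (3). Then, for every $0<\alpha<1/2$,*
$$
\limsup_{I\to\infty}\ \sup_{\mathcal P_\Gamma}\ \Pr\big(\overline X\ge z_{1-\alpha}S\big)\le\alpha. \tag{5}
$$
*If also $M^2/\sum_i\operatorname{Var}_0\hat\tau_i\to0$, then (5) holds for $\alpha=1/2$ as well.*

The proof is in Section A.2. It shows that, after scaling, a rejection requires a centered sum with variance at most one to reach $z_{1-\alpha}+o_p(1)$. Every subsequential limit of that sum is normal, possibly degenerate, which gives (5).

### 4.2 Inference under the partly biased randomization scheme

Conditions 1–3 are listed in Section A.1. Each is implied by the regularity condition with the same number in CLHZ.

**Theorem 2** (CLHZ, Theorems 4 and 5). *Let $\beta$ be $\kappa$ or $\lambda$, let $\hat\tau_i$ be given by (2), and let $0<\alpha\le1/2$. If $\beta=\beta_0$ and Conditions 1 and 3 hold, then (5) holds. In particular, the test is asymptotically valid at level $\alpha$ under $\mathcal M_\Gamma$. If the conditions hold at the true value of $\beta$, inverting the test gives a one-sided confidence interval with asymptotic coverage at least $1-\alpha$.*

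**Remark 1** (Range of levels). CLHZ leave the range of $\alpha$ implicit. The range $0<\alpha\le1/2$ is the one stated by Fogarty (2020), and Example 2 shows that it cannot be enlarged.

### 4.3 Inference under the randomization assumption

When $\Gamma=1$, assignment is uniform and $X_i=\hat\tau_i$.

**Corollary 1** (CLHZ, Theorems 1 and 2). *Let $\Gamma=1$, let $\beta$ be $\kappa$ or $\lambda$, and let $0<\alpha<1$. If $\beta=\beta_0$ and Conditions 1 and 2 hold, then*
$$
\limsup_{I\to\infty}\Pr\big(|\overline X|\ge z_{1-\alpha/2}S\big)\le\alpha .
$$

## 5 Examples

All three examples concern the switcher estimand with $\lambda=\lambda_0=0$. The first shows that Theorem 1 covers populations excluded by the original conditions.

**Example 1** (Rare binary endpoints). For binary outcomes, $\hat\tau_i$ is an integer of absolute value at most $2$. Let $K$ be the number of strata in which it is not identically zero. Then $\sum_i\mathrm E_0\hat\tau_i^2\ge K/8$, so the ratio in (4) is at most $32/K$. The test is therefore valid for $\alpha<1/2$ whenever $K\to\infty$, however slowly. Conditions 2 and 3 both fail if $K=o(I)$.

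For the other two examples, take $\Gamma=1$ and
$$
d_{ijk}(\ell)=\mathbf 1\{\ell=1_b\},\qquad
r_{ijk}(\ell)=u_i\mathbf 1\{j=k=1\}+c_i\,d_{ijk}(\ell),\qquad \sum_ic_i=0.
$$
Every unit is a switcher and $\lambda=0$. The contrasts are $\hat\tau_i=c_i+u_i\xi_i$, where the $\xi_i=h(Z_{i11})$ are independent fair signs.

**Example 2** (Levels above one half). Let $I$ be even, $u_i=1$ and $c_i=(-1)^i$. Conditions 1–3 hold. Moreover, $\sqrt I\,\overline X$ is asymptotically standard normal and $IS^2\to2$ in probability. The rejection probability tends to $1-\Phi(\sqrt2\,z_{1-\alpha})$, which exceeds $\alpha$ when $1/2<\alpha<1$.

**Example 3** (A few dominant strata). Let all $c_i=0$, let $u_1=u_2=u_3=1$, and let the remaining $u_i$ be zero. On the event $\xi_1=\xi_2=\xi_3=1$, we have $\overline X/S\to\sqrt3>z_{0.95}$. A nominal 5% test thus rejects with probability at least $1/8$ for large $I$, so the second part of (4) cannot simply be dropped. Chen, Kiesel and Woody (2026, Proposition 4.3) give similar examples under complete randomization.

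## 6 Summary and discussion

The proof uses three properties of the pair-of-pairs design. Strata are independent, assignment probabilities satisfy (1), and the null hypothesis centers the sum of the contrasts under uniform assignment. The two stages of the assignment need no separate treatment. In particular, the allocation of the stronger IV may depend on the within-pair assignments, provided (1) holds.

The argument bounds the rejection probability without estimating the true variance. It therefore does not replace the calculations by which CLHZ quantify how conservative their variance estimator is. Their test of effect homogeneity (Theorem 3) is a separate delta-method result and is not considered here.

## References

Baiocchi, M., Small, D. S., Lorch, S., and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. *Journal of the American Statistical Association*, 105:1285–1296.

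Chen, X., Kiesel, J. W., and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chen, Z., Li, X., Harhay, M. O., and Zhang, B. (2025). Design-based nested instrumental variable analysis. arXiv:2511.21992.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302.

Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. *Journal of the American Statistical Association*, 115:1518–1530.

Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. *Biometrics*, 79:2196–2207. Numbering follows arXiv:1908.07352.

Fogarty, C. B., Lee, K., Kelz, R. R., and Keele, L. J. (2021). Biased encouragements and heterogeneous effects in an instrumental variable study of emergency general surgical outcomes. *Journal of the American Statistical Association*, 116:1625–1636.

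Noether, G. E. (1949). On a theorem by Wald and Wolfowitz. *Annals of Mathematical Statistics*, 20:455–458.

Rosenbaum, P. R. (2002). *Observational Studies*. Springer, second edition.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, R., et al. (2024). Nested instrumental variables analysis: switcher average treatment effect, identification, efficient estimation and generalizability. arXiv:2405.07102.

## Supplemental Material A: Proofs

### A.1 Regularity conditions and the central limit theorem

**Condition 1.** $\sum_{ijk}\sum_\ell y_{ijk}(\ell)^4=o(I^2)$.

**Condition 2.** $\liminf_{I\to\infty} I^{-1}\sum_i\operatorname{Var}_0\hat\tau_i>0$.

**Condition 3.** $\liminf_{I\to\infty} I^{-1}\sum_i\sum_{\boldsymbol s\in\{-1,+1\}^2}\eta_i(\boldsymbol s)^2>0$, where
$$
\eta_i(\boldsymbol s)=\tfrac12\{\hat\tau_i(1,\boldsymbol s)-\hat\tau_i(0,\boldsymbol s)\}.
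$$

The $\eta_i(\boldsymbol s)$ are the quantities $\eta^{(t_1,t_2)}_{i,\mathrm{ACO}}$ or $\eta^{(t_1,t_2)}_{i,\mathrm{SW}}$ of CLHZ, according to the estimand. Condition 1 keeps only the fourth-moment part of theirs.

We use the Lindeberg–Feller theorem in the following special case (van der Vaart, 1998, Proposition 2.27).

**Central limit theorem.** *For each $I$, let $Y_1,\dots,Y_I$ be independent with $|Y_i|\le m_I$, where the constants $m_I$ tend to zero. If $\sum_i\operatorname{Var}Y_i\to\sigma^2$ for some $0\le\sigma<\infty$, then $\sum_i(Y_i-\mathrm EY_i)$ converges in distribution to $\sigma N$, where $N$ is standard normal.*

The case $\sigma=0$ is Chebyshev's inequality.

### A.2 Proof of Theorem 1

It suffices to bound the limit superior along an arbitrary sequence of mechanisms in $\mathcal P_\Gamma$. First let $\alpha<1/2$, so that $z=z_{1-\alpha}>0$.

**Step 1: The mean.** Since $X_i$ has the sign of $\hat\tau_i$, we have $|X_i|=|\hat\tau_i|-\theta\hat\tau_i$. By (1), at every point of $\Omega$,
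$$
w_iX_i\le X_i+\theta|X_i|=(1-\theta^2)\hat\tau_i .
$$
Applying $\mathrm E_0$, summing over $i$ and using (4) gives $\sum_i\mathrm EX_i\le0$.

**Step 2: Scaling.** Put
$$
B^2=\sum_i\mathrm EX_i^2,\qquad T=\frac1B\sum_iX_i,\qquad Q=\frac1{B^2}\sum_iX_i^2 .
$$
From $w_i\ge1-\theta$ and $|X_i|\ge(1-\theta)|\hat\tau_i|$ we get $B^2\ge(1-\theta)^3\sum_i\mathrm E_0\hat\tau_i^2>0$. Hence, by (4),
$$
|X_i|/B\le m:=2M/B\to0 .
$$
Step 1 and independence give
$$
\mathrm ET\le0,\qquad \operatorname{Var}T\le1,\qquad \mathrm EQ=1,\qquad
\operatorname{Var}Q\le B^{-4}\sum_i\mathrm EX_i^4\le m^2 .
$$
By Chebyshev's inequality, $Q\to1$ in probability.

**Step 3: The rejection event.** By (3),
$$
(IS/B)^2\ge B^{-2}\sum_i(X_i-\overline X)^2=Q-T^2/I .
$$
A rejection means $T\ge zIS/B$. It therefore implies $T\ge0$ and $T^2\ge z^2(Q-T^2/I)$, and hence
$$
T-\mathrm ET\ \ge\ T\ \ge\ z\sqrt{\frac{Q}{1+z^2/I}} . \tag{6}
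$$
The right side tends to $z$ in probability.

Choose a subsequence along which the rejection probability tends to its limit superior and $\operatorname{Var}T\to\sigma^2$ for some $\sigma\in[0,1]$. Along it, $T-\mathrm ET$ converges in distribution to $\sigma N$, by the central limit theorem with $Y_i=X_i/B$. This limit has no atom at $z>0$. By (6) and Slutsky's lemma, the limit superior is at most
$$
\Pr(\sigma N\ge z)\le\Pr(N\ge z)=\alpha .
$$
This proves (5) for $\alpha<1/2$.

**The endpoint $\alpha=1/2$.** Write
$$
\operatorname{Var}X_i=\frac12\sum_{\omega,\omega'}\frac{w_i(\omega)w_i(\omega')}{64}\{X_i(\omega)-X_i(\omega')\}^2 .
$$
Each weight is at least $1-\theta$, and so is each slope of $t\mapsto t-\theta|t|$. Therefore $\operatorname{Var}X_i\ge(1-\theta)^4\operatorname{Var}_0\hat\tau_i$. With $v^2=\sum_i\operatorname{Var}X_i$, the additional hypothesis gives $|X_i|/v\le2M/v\to0$. Step 1 and the central limit theorem with $Y_i=X_i/v$ yield
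$$
\Pr(\overline X\ge0)\le\Pr\Big\{\sum_i(X_i-\mathrm EX_i)\ge0\Big\}\to\frac12 . \qquad\blacksquare
$$

### A.3 Proof of Theorem 2

We check the hypotheses of Theorem 1. Under uniform assignment, each unit receives each IV level with probability $1/4$. When $\beta=\beta_0$, it follows that
$$
\sum_i\mathrm E_0\hat\tau_i=\frac14\sum_{ijk}\sum_\ell h(\ell)\{r_{ijk}(\ell)-\beta_0d_{ijk}(\ell)\}=0. \tag{7}
$$
Each contrast is a signed sum of at most four adjusted outcomes, so Condition 1 gives
$$
M\le4\Big\{\sum_{ijk}\sum_\ell y_{ijk}(\ell)^4\Big\}^{1/4}=o(\sqrt I). \tag{8}
$$
Under uniform assignment, the conditional variance of $\hat\tau_i$ given $\boldsymbol s_i=\boldsymbol s$ is $\eta_i(\boldsymbol s)^2$. Thus
$$
\sum_i\mathrm E_0\hat\tau_i^2\ \ge\ \sum_i\operatorname{Var}_0\hat\tau_i\ \ge\ \frac14\sum_i\sum_{\boldsymbol s}\eta_i(\boldsymbol s)^2 .
$$
By Condition 3, the right side is at least a positive constant times $I$ for large $I$. Together with (7) and (8), this verifies all hypotheses of Theorem 1, including the one for $\alpha=1/2$.

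Finally, let $C$ be the set of values $\beta_0$ that are not rejected. It omits $\beta$ exactly when the test of the true value rejects. So $C$, and hence any one-sided interval containing $C$, has asymptotic coverage at least $1-\alpha$. $\blacksquare$

### A.4 Proof of Corollary 1

Equations (7) and (8), together with Condition 2, give (4) for both $\hat\tau_i$ and $-\hat\tau_i$. Apply Theorem 1 to each with $\Gamma=1$ at level $\alpha/2<1/2$, and add the two bounds. $\blacksquare$
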